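\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Offline Reinforcement Learning for Controlled Diffusions\\ with Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

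\begin{abstract}
We study how well a controlled diffusion can be optimized from $n$ logged trajectories, given only a class $\F$ that contains the optimal action-value function. We assume neither Bellman completeness nor coverage of the state space. When the actions shift the drift by a bounded multiple of the noise, we give a model-free estimator with suboptimality $O((\log|\F|/n)^\alpha)$, uniformly in the dimension and in small time steps, for every $\alpha\le 1/2$ below an explicit threshold $\theta$. The threshold is positive at every discount rate. We prove that the exponent $\min\{1/2,\theta\}$ is optimal, and that it remains optimal for model-free methods even when the data cover the state occupancy of every policy within a factor of two. This locates the discount rate below which the problem becomes harder than supervised learning.
\end{abstract}

\section{Introduction}
Reinforcement learning is often applied to physical and financial systems that evolve in continuous time and are observed at high frequency. Experiments on such systems are costly, so one would like to learn a policy from logged data, using a class of candidate value functions and no model of the dynamics. Two difficulties arise. First, the effect of a single action vanishes with the time step, which disrupts standard value-based methods \cite{Baird,Tallec}. Second, the usual guarantees \cite{MS,CJ} ask for much more than supervised learning does. The data must cover the states that other policies visit (\emph{concentrability}), and the class must be closed under the Bellman operator (\emph{completeness}). We ask what is possible when the class merely contains the truth (\emph{realizability}).

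For general decision processes the answer is negative. Realizability and concentrability together do not suffice \cite{FKSX}, and there are lower bounds exponential in the horizon for policy evaluation with linear classes \cite{WFK} and with trajectory data \cite{JRSW}. Positive results that avoid completeness add other hypotheses, such as a realizable density ratio \cite{Zhan} or a bound on the ratio between the one-step transition density and the data density \cite{XJ}. For a nondegenerate diffusion in $\R^d$ with time step $h$, the latter ratio grows like $h^{-d/2}$. Mou \cite{Mou} recently showed that diffusions have useful structure of their own. Ellipticity yields positive definiteness of Bellman operators in a Hilbert space, and with it oracle inequalities like those of supervised learning. This raises the question of how far the analogy extends. Is realizability enough at every discount rate, and if so, what is the best rate of convergence?

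We answer this question for the dynamics
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\big(u(X_t,a)\,dt+dW_t\big),
\end{equation}
where $b,\sigma,u$ are unknown, the action $a$ is revised every $h$ units of time, and rewards are discounted at rate $\beta$. Suppose that changing the action changes $u$ by at most $B$, and that the logging policy takes each action with probability at least $\rho$. Put $B_0=(1-\rho)B$ and
\begin{equation}\label{eq:theta}
\vartheta(x)=\frac{\sqrt{x^2+8\beta}-x}{\sqrt{x^2+8\beta}+x},\qquad \theta=\vartheta(B_0).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We show that realizability suffices at every discount rate. For any $\alpha\le1/2$ with $\alpha<\theta$, and all small $h$, our policy has suboptimality $O((\log|\F|/n)^\alpha)$. The constant does not depend on the dimension, the time step, or the smoothness of the coefficients or of the class. To our knowledge, no polynomial rate was known in this generality.

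\item We show that the exponent $\min\{1/2,\theta\}$ cannot be improved. The parametric rate is attainable when $\beta>B_0^2$ and unattainable when $\beta<B_0^2$, already for uniformly elliptic diffusions on the line.

\item We show that coverage does not change the exponent. Even if the state occupancy of every policy is at most twice that of the data, no model-free method has a better exponent uniformly in $h$. The example is a diffusion in which an action has its full effect at once, and a hidden drift later cancels that effect.
\end{itemize}
Our estimator compares candidates in pairs. For each pair it bets on the temporal differences of the first candidate, with stakes that grow as a power of the disagreement seen so far along the trajectory. It returns the candidate against which the least can be won. Pairwise comparison of value functions appears in \cite{XJ}, weighted Bellman residuals in \cite{OLIVE,ZW}, their martingale form for diffusions in \cite{JZ}, and testing by betting in \cite{WR}. What is new is the choice of stakes and the inequality showing that they detect every bad candidate.

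\section{Notation and Preliminaries}
Most of the upper bound concerns general decision processes, so we begin with these. Discounting is represented by termination.
\begin{definition}
A decision process has a standard Borel state space, a finite action set, an initial law, transition kernels $P_a(\cdot|s)$, and a discount $\gamma\in(0,1)$. Write $\bg=1-\gamma$. Taking action $a$ at $s$ produces a reward $r\in[0,1]$ and a next state $s'$. With probability $\bg$ the next state is the terminal state $\partial$, and otherwise it has law $P_a(\cdot|s)$. The reward may be correlated with $s'$ and satisfies $\E[r|s,a]\le\bg$.
\end{definition}
This includes running rewards in $[0,\bg]$ as well as a payoff in $[0,1]$ at termination. A trajectory is $(s_k,a_k,r_k)_{0\le k<\tau}$, with $s_\tau=\partial$. Let $J(\pi)\in[0,1]$ be the expected total reward of a policy, and let $\Sub(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$. The optimal value functions are $V^*$ and $Q^*$. The discounted occupancy $\mu^\pi$ is the law of $s_{\tau-1}$ under $\pi$. For a function $f(s,a)$, we set $V_f=\max_af(\cdot,a)$ and let $\pi_f$ be greedy for $f$, with ties broken in a fixed order. All value functions vanish at $\partial$. We use the conventions $\sgn0=1$ and $0^0=1$.

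\begin{definition}
A sampled diffusion is a decision process on $\R^d$ in which $\gamma=e^{-\beta h}$ and $P_a(\cdot|s)$ is the law of $X_h$ for the weak solution of \eqref{eq:sde} started at $s$. Here $b$ and $\sigma$ are Lipschitz and $u$ is bounded and measurable.
\end{definition}
The Lipschitz constants never enter our bounds, and $\sigma$ may be degenerate. If $\sigma\sigma^\top$ is uniformly positive definite, then every bounded action-dependent change of the drift has the form \eqref{eq:sde}. We work under three assumptions.
\begin{assumption}\label{a:data}
The data are $n$ independent trajectories of a stationary Markov policy $\pi_b$ with $\pi_b(a|s)\ge\rho$ for all $s,a$, where $0<\rho\le1/2$. The probabilities $\pi_b(a_k|s_k)$ are logged.
\end{assumption}
\begin{assumption}\label{a:real}
The known class $\F$ consists of $[0,1]$-valued functions and contains $Q^*$.
\end{assumption}
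\begin{assumption}\label{a:control}
The process is a sampled diffusion with $\|u(x,a)-u(x,a')\|\le B$ for all $x,a,a'$, where $B>0$.
\end{assumption}
The first assumption says that actions are randomized. It places no bound on $d\mu^\pi/d\mu^{\pi_b}$. Throughout, $\F_0$ is a set of $N<\infty$ functions with values in $[0,1]$ that covers $\F$ in supremum norm at radius $\zeta=\bg/n$. For a finite class we take $\F_0=\F$.

Finally, we use the notion of a model-free method from \cite{Sun}.
\begin{definition}
An algorithm is model-free if it sees each state $s$ in the data only through the values $(f(s,a))_{f\in\F,\,a}$. It sees actions, rewards, logged probabilities and termination, and it may output any policy.
\end{definition}

\section{Testing Value Functions in Pairs}\label{sec:test}
Let $P_b(\cdot|s)=\sum_a\pi_b(a|s)P_a(\cdot|s)$. Fix $p\ge2$, let $q=p/(p-1)$, and measure the influence of one action by
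\[
\chi_q=\sup_{s,a}\int\Big(\frac{dP_a(\cdot|s)}{dP_b(\cdot|s)}\Big)^q\,dP_b(\cdot|s).
\]
In this section we suppose that, for some $\varsigma\in(0,1]$,
\begin{equation}\label{eq:cond}
\gamma\chi_q\le1-\varsigma\bg.
\end{equation}
We verify this for diffusions in Section \ref{sec:main}. The likelihood ratios in $\chi_q$ are unknown and are never estimated. The estimator uses only the constants
\[
K=\frac{2p}{\rho},\qquad \Gamma=\frac{3(100pK)^p}{\varsigma},\qquad \eta=\frac{\rho^2}{2400\,p\,\Gamma^2}.
\]
\begin{definition}\label{def:est}
For an ordered pair $f,g\in\F_0$, let
\[
w=V_f-V_g,\qquad c(s)=V_g(s)-g(s,\pi_f(s)),\qquad
\bar\pi(s)=\begin{cases}\pi_f(s)&w(s)\ge0,\\ \pi_g(s)&w(s)<0.\end{cases}
\]
Along a trajectory write $w_k=w(s_k)$ and $c_k=c(s_k)$. Define the running disagreement by $A_{-1}=0$ and
\[
A_k=\max\big\{|w_k|,\ \min\{1,A_{k-1}+c_k\}\big\},
\]
and denote its final value by $A^{f,g}=A_{\tau-1}$. Define the stakes and temporal differences
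\begin{align*}
\varphi_k&=\frac{\big(\Gamma|w_k|^{p-1}+300pKA_k^{p-2}|w_k|+2A_k^{p-1}\big)\sgn(w_k)\one\{a_k=\bar\pi(s_k)\}+A_k^{p-1}\one\{a_k=\pi_f(s_k)\}}{\pi_b(a_k|s_k)},\\
\Delta^f_k&=f(s_k,a_k)-r_k-V_f(s_{k+1}).
\end{align*}
Summing over all steps of all $n$ trajectories, set
\[
T(f,g)=\sum\log\big(1+\eta\varphi_k\Delta^f_k\big),\qquad
\widehat f\in\argmin_{f\in\F_0}\max_{g\in\F_0}T(f,g).
\]
The output is the greedy policy $\widehat\pi=\pi_{\widehat f}$.
\end{definition}
When $\F_0\subset\F$, this estimator is model-free. The sequence $A_k$ is nondecreasing, lies in $[0,1]$, and depends only on the states. It satisfies
\begin{equation}\label{eq:Ac}
A^{f,g}\ge\min\Big\{1,\sum_{k<\tau}c_k\Big\}.
\end{equation}
When $g=Q^*$, the sum is the total loss that the choices of $\pi_f$ would incur at the logged states. Our first result shows that this loss is small for the selected candidate.

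\begin{proposition}\label{prop:test}
Suppose Assumptions \ref{a:data} and \ref{a:real} and condition \eqref{eq:cond} hold. Fix $f^\circ\in\F_0$ with $\|f^\circ-Q^*\|_\infty\le\zeta$. With probability at least $1-\delta$ over the data,
\[
\E^{\pi_b}\Big[\big(A^{\widehat f,f^\circ}\big)^p\Big]\le\frac{56p\log(7N/\delta)}{\eta n},
\]
where the expectation is over a fresh trajectory.
\end{proposition}
The full proof is in Appendix \ref{app:test}. We describe the role of each term here.
\begin{proof}[Sketch]
The temporal differences of $Q^*$ are martingale differences, so no bet against $Q^*$ wins much. Now take $g=Q^*$ and any $f$. By the choice of $\bar\pi$, the first term of the stake earns in conditional expectation at least $\Gamma$ times $|w|^{p-1}(|w|-\gamma P_{\bar\pi}|w|)$. Young's inequality gives
\[
|w|^{p-1}\big(|w|-\gamma P_{\bar\pi}|w|\big)\ge\frac{|w|^p-\gamma P_b|w|^p}{p}+\frac{1-\gamma\chi_q}{q}\,|w|^p.
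\]
The first term on the right telescopes along logged trajectories, and the second is nonnegative by \eqref{eq:cond}. This controls the size of $w$. The second term of the stake controls the quadratic variation of $w$, and the last two turn these bounds into a gain of order $(A^{f,g})^p$. At each step the gain dominates the conditional variance, up to a telescoping term. This is why the number of steps per trajectory does not appear.
\end{proof}
\begin{remark}
Testing an equation against a power of its solution is classical in elliptic theory \cite{Moser}. Our treatment of the running maximum is related to the pathwise proofs of Doob's inequalities in \cite{ABPST}.
\end{remark}

\section{The Controlled Diffusion: Change of Measure and Rates}\label{sec:main}
We now state the main upper bound. With $\vartheta$ as in \eqref{eq:theta}, set
\[
B_h=\min\Big\{B,\ B_0\big(1+12B\sqrt h/\rho\big)^{1/2}\Big\},\qquad\theta_h=\vartheta(B_h).
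\]
Thus $\theta_h\ge\vartheta(B)>0$ for every $h$, and $\theta_h=\theta-O(\sqrt h)$ as $h\to0$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a:data}--\ref{a:control} hold, with any $d$, $h>0$ and $\beta>0$. Let $0<\alpha\le1/2$ satisfy $\alpha<\theta_h$. Run the estimator with $p=1/\alpha$ and $\varsigma=1-\alpha/\theta_h$. Then, with probability at least $1-\delta$,
\[
\Sub(\widehat\pi)\le\frac{C}{\rho^3\alpha^4\varsigma^2}\left(\frac{\log(7N/\delta)}{n}\right)^{\alpha},
\]
where $C$ is a universal constant.
\end{theorem}
\begin{remark}
We have $\theta>1/2$ exactly when $\beta>B_0^2$. In that case the theorem gives the rate $\sqrt{\log N/n}$ for all small $h$. If $\theta_h\le1/2$, the choice $\alpha=\theta_h(1-1/\log n)$ gives the rate $(\log N/n)^{\theta_h}$ up to a factor $\log^2n$. For long horizons, $\theta\approx2\beta/B_0^2$.
\end{remark}
\begin{remark}
If $Q^*$ is linear in $m$ known features, with feature vectors of norm at most one and coefficients of norm at most $R\geq 1$, we may take $\log N\le m\log(3Rn/\bg)$. For fixed $B^2/\beta$ and $\rho$, the number of trajectories needed is then nearly linear in $m$ and logarithmic in the expected number of decisions $1/\bg$.
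\end{remark}
\begin{remark}
Exponents governed by overlap also occur in off-policy evaluation \cite{HW,MW}. In our setting the usual importance weights on actions are of little use. For a policy whose actions have logging probability $\rho$, their $q$-th moment is finite only if $\gamma\rho^{1-q}<1$, which forces $1-1/q=O(h)$. Theorem \ref{thm:upper} instead attains the exponent associated with the likelihood ratio of the state path, which the learner cannot compute.
\end{remark}
Two steps separate Proposition \ref{prop:test} from the theorem. We must pass from logged trajectories to those of the learned policy, and we must verify \eqref{eq:cond}.

\subsection{From Logged Trajectories to the Learned Policy}
\begin{lemma}\label{lem:transfer}
In the setting of Proposition \ref{prop:test}, every $f\in\F_0$ satisfies
\[
\Sub(\pi_f)\le2\varsigma^{-1/q}\Big(\E^{\pi_b}\big[(A^{f,f^\circ})^p\big]\Big)^{1/p}+\frac4n.
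\]
\end{lemma}
\begin{proof}
Let $S=\sum_{k<\tau}\big(V^*(s_k)-Q^*(s_k,\pi_f(s_k))\big)$. Telescoping the Bellman equation gives $\Sub(\pi_f)=\E^{\pi_f}S$. Started from any state $s$, the same sum has mean $V^*(s)-V^{\pi_f}(s)\le1$. Split $S$ just before the first term that brings the partial sum to at least one. The strong Markov property gives
\[
\E^{\pi_f}S\le\E^{\pi_f}\min\{1,S\}+\mathbb P^{\pi_f}(S\ge1)\le2\E^{\pi_f}\min\{1,S\}.
\]
The $k$-th term of $S$ is at most $c_k+2\zeta$. By \eqref{eq:Ac}, $\min\{1,S\}\le A^{f,f^\circ}+2\zeta\tau$, and $\zeta\E\tau=1/n$.

Let $\Lambda$ be the likelihood ratio of the state sequence under $\pi_f$ with respect to $\pi_b$. Given $\tau=k+1$, it is a product of $k$ one-step ratios. Hence
\[
\E^{\pi_b}\Lambda^q\le\sum_{k\ge0}\bg\gamma^k\chi_q^k\le1/\varsigma.
\]
Since $A^{f,f^\circ}$ depends only on the states, H\"older's inequality finishes the proof.
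\end{proof}
This already yields a result for general decision processes.
\begin{corollary}\label{cor:mdp}
Under Assumptions \ref{a:data} and \ref{a:real} and condition \eqref{eq:cond}, with probability at least $1-\delta$,
\[
\Sub(\widehat\pi)\le\frac{Cp^4}{\rho^3\varsigma^2}\left(\frac{\log(7N/\delta)}n\right)^{1/p}.
\]
\end{corollary}
\begin{proof}
Combine Proposition \ref{prop:test} and Lemma \ref{lem:transfer}. We have $(56p/\eta)^{1/p}\le C(pK)^2(\rho\varsigma)^{-2/p}$, with $pK=2p^2/\rho$ and $1/q+2/p\le2$.
\end{proof}

\subsection{The Likelihood Ratio of One Step}
\begin{proposition}\label{prop:girsanov}
Under Assumptions \ref{a:data} and \ref{a:control}, $\chi_q\le\exp\big(q(q-1)B_h^2h/2\big)$ for every $q\in(1,2]$.
\end{proposition}
This follows from Girsanov's theorem and It\^o's formula, and is proved in Appendix \ref{app:misc}. The factor $1-\rho$ in $B_0$ appears because $P_b$ already contains $P_a$ with weight at least $\rho$.

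\begin{proof}[Proof of Theorem \ref{thm:upper}]
From \eqref{eq:theta}, $\theta_h/(1-\theta_h)^2=2\beta/B_h^2$. Since $q(q-1)=\alpha/(1-\alpha)^2$ and $\alpha<\theta_h$,
\[
q(q-1)B_h^2/2\le\beta\alpha/\theta_h=(1-\varsigma)\beta.
\]
Proposition \ref{prop:girsanov} and concavity give $\gamma\chi_q\le\gamma^\varsigma\le1-\varsigma\bg$. Now apply Corollary \ref{cor:mdp}.
\end{proof}

\section{Lower Bounds and the Role of Coverage}\label{sec:lower}
One might attribute the exponent $\theta$ to states that the data rarely visit. Such states do force this exponent, but it persists when there are none.

\begin{theorem}\label{thm:lower}
Fix $\rho,B,\beta$ and $\alpha>\theta$. There are $c_0,h_0,n_0>0$ such that the following hold for $n\ge n_0$. All instances satisfy Assumptions \ref{a:data}--\ref{a:control} and have two actions and $|\F|=2$.
\begin{enumerate}
\item[(i)] For every $h\le h_0$ and every algorithm, there is an instance with $d=1$, $\sigma=1$ and $\E\Sub(\widehat\pi)\ge n^{-\alpha}$.
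\item[(ii)] For all sufficiently small $h$, depending on $n$, and every model-free algorithm, there is an instance with $d=3$ in which $\mu^\pi\le2\mu^{\pi_b}$ for every policy $\pi$, and yet $\E\Sub(\widehat\pi)\ge n^{-\alpha}$.
\item[(iii)] For every $h$ and every algorithm, there is an instance with $u=0$ and $\E\Sub(\widehat\pi)\ge c_0n^{-1/2}$.
\end{enumerate}
\end{theorem}
Together with Theorem \ref{thm:upper}, this shows that the best exponent valid uniformly for small $h$ is $\min\{1/2,\theta\}$. For model-free methods it is the same with or without concentrability. Parts (i) and (iii) are proved in Appendix \ref{app:misc}, and part (ii) in Appendix \ref{app:hidden}.

\begin{proof}[Sketch]
Take actions $0,1$, logged with probabilities $1-\rho,\rho$, and let $u_0=-\rho B$ and $u_1=B_0$. The logged control has mean zero. Consider
\begin{equation}\label{eq:line}
dx=(u_a-B_0/2)\,dt+dW,
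\end{equation}
and put
\begin{equation}\label{eq:lambdas}
\lambda_b=\tfrac12\Big(\sqrt{B_0^2+8\beta}+B_0\Big),\qquad\lambda_1=\tfrac12\Big(\sqrt{B_0^2+8\beta}-B_0\Big).
\end{equation}
These satisfy $\lambda_b^2-B_0\lambda_b=\lambda_1^2+B_0\lambda_1=2\beta$ and $\lambda_1/\lambda_b=\theta$. The logging policy reaches a level $L$ with probability about $e^{-\lambda_bL}$. Always taking action $1$ reaches it with probability about $e^{-\lambda_1L}$. A region absent from $n$ trajectories can therefore be worth $n^{-\theta}$, which gives (i).

For (ii) we add a drift $D$ to \eqref{eq:line}. It cancels the accumulated effect of the actions, so all policies have nearly the same occupancy. Under the logging policy, as $h\to0$, it is independent of the past of $x$. A learner who sees only $x$ therefore cannot detect the cancellation. We choose two candidates that reveal only $x$ on the states that are likely to be logged.
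\end{proof}
\begin{remark}
That value functions can hide coverage by aggregating states is a theme of \cite{FKSX,JRSW}. Processes with a nonzero drift that are Brownian motions in their own filtration are studied in \cite{FWY}. Our example combines these ideas while preserving the full instantaneous effect $B$ of the control, which is what makes the exponent exact.
\end{remark}
\begin{remark}
Example \eqref{eq:line} also explains the need for $p>2$. As $h\to0$, the logged occupancy $\mu$ has density proportional to $e^{-\lambda_bx}$ on $x>0$. If $\theta<1/2$, choose $\lambda\in(\lambda_1,\lambda_b/2)$. Then $w=e^{\lambda x}$ belongs to $L^2(\mu)$, and the generator $\mathcal L_1$ of action $1$ satisfies $\langle w,(\beta-\mathcal L_1)w\rangle_\mu<0$. The quadratic form of the Bellman equation is thus no longer positive.
\end{remark}
Finally, it matters that the control enters the drift. Ellipticity by itself gives no rate that is uniform in $d$ and $h$. The proof of the following is in Appendix \ref{app:misc}.
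\begin{proposition}\label{prop:vol}
Consider $dx=a\,dW$ and $dy=dW'$ in $\R^d\times\R^d$, started at zero, with independent Brownian motions, $a\in\{1,2\}$, $\beta=1$ and uniform logging. For every $n$ there are $d$, $h$ and a class of two functions such that every algorithm has $\E\Sub(\widehat\pi)\ge1/24$ on some realizable instance.
\end{proposition}

\section{Conclusion and Further Directions}
For diffusions controlled through the drift, realizability alone permits offline policy learning at every discount rate, with optimal exponent $\min\{1/2,\theta\}$. Several questions remain. Our estimator enumerates pairs of candidates and tolerates only a small approximation error. The method of \cite{Mou} is based on least-squares regressions and comes with oracle inequalities, and it would be useful to have these features for $p>2$. We also require finitely many actions and logged action probabilities. Lastly, Theorem \ref{thm:lower}(ii) lets $h$ shrink with $n$ and uses a noisy terminal payoff. We do not know the optimal rate under coverage when $h$ is fixed, or when running rewards are observed exactly.

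\appendix

\section{Martingale Tests and the Proof of Proposition \ref{prop:test}}\label{app:test}
Fix $f,g\in\F_0$. Define
\[
e_k=(f-g)(s_k,a_k)-w_{k+1},\qquad \xi_k=Q^*(s_k,a_k)-r_k-V^*(s_{k+1}).
\]
Then $\Delta^f_k=\Delta^g_k+e_k$, and $\xi_k$ has mean zero given the past and $(s_k,a_k)$. Introduce the potentials
\[
\Phi_A(x)=\frac\Gamma p|x|^p+150pKA^{p-2}x^2+A^{p-1}(2|x|+x),\qquad\Psi(s)=1+2V^*(s)-V^*(s)^2,
\]
with $\Psi(\partial)=0$, so that $0\le\Psi\le2$. We will compare the gain at step $k$ with
\[
L_k=\Phi_{A_k}(w_k)-\Phi_{A_k}(w_{k+1})+\tfrac12A_k^{p-1}c_k-\frac{A_k^p}{8p}\big(\Psi(s_k)-\Psi(s_{k+1})\big).
\]
\begin{lemma}\label{lem:path}
On every trajectory, $\sum_{k<\tau}L_k\ge(A^{f,g})^p/(4p)$.
\end{lemma}
\begin{proof}
Since $A_k$ is nondecreasing and $w_\tau=0$, summation by parts gives
\[
\sum_{k<\tau}\big(\Phi_{A_k}(w_k)-\Phi_{A_k}(w_{k+1})\big)\ge\sum_{k<\tau}\big(A_k^{p-1}-A_{k-1}^{p-1}\big)|w_k|.
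\]
If $A_k=|w_k|$, Young's inequality bounds the $k$-th summand on the right below by $(A_k^p-A_{k-1}^p)/q$. Otherwise $c_k\ge A_k-A_{k-1}$, and convexity gives $A_k^{p-1}c_k\ge(A_k^p-A_{k-1}^p)/p$. Hence the first three terms of $L_k$ sum to at least $(A^{f,g})^p/(2p)$. For the last term, use
\[
\sum_{k<\tau}A_k^p\big(\Psi(s_k)-\Psi(s_{k+1})\big)=\sum_{k<\tau}(A_k^p-A_{k-1}^p)\Psi(s_k)\le2(A^{f,g})^p.\qedhere
\]
\end{proof}

We next consider one step. Condition on the past up to $s=s_k\ne\partial$, drop the index $k$, and write $w'=w(s')$. Let $\E$ be the conditional expectation with the action drawn from $\pi_b$, and $\E_a$ the one with the action fixed to $a$. The ratio $dP_a/dP_b$ is at most $1/\rho$. On $(0,1/\rho]$ the second derivative of $x^q$ is at least $\rho/p$, so $(x-1)^2\le K(x^q-1-q(x-1))$ there. Since $\gamma(\chi_q-1)\le\bg$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
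|\E_aZ-\E Z|\le\sqrt{K\bg\,\E Z^2}
\end{equation}
for every bounded function $Z$ of $s'$.

Let $\bar c=c$ if $w\ge0$, and $\bar c=V_f(s)-f(s,\pi_g(s))$ otherwise. Then $c,\bar c\in[0,1]$, and
\begin{equation}\label{eq:e}
e=w-w'+c\ \text{ if }a=\pi_f(s),\qquad e=w-w'+\sgn(w)\bar c\ \text{ if }a=\bar\pi(s).
\end{equation}
Let $G(x)=|x|^p/p$ and $R=G(w')-G(w)-G'(w)(w'-w)$. Convexity of $x\mapsto x^{p/2}$ and the bounds $|w|,|w'|\le1$ give
\begin{equation}\label{eq:breg}
\tfrac12|w|^{p-2}(w'-w)^2\le R\le2.
\end{equation}
Finally, set
\[
v=\E(w'-w)^2,\qquad\mathcal E=\E R+A^{p-2}v+A^{p-1}(c+\bar c).
\]
\begin{lemma}\label{lem:drift}
We have $\displaystyle \E[\varphi e]\ge\E[\Phi_A(w)-\Phi_A(w')]+\mathcal E-\frac{\bg A^p}{16p}$.
\end{lemma}
\begin{proof}
By \eqref{eq:e} and the definition of $\varphi$,
\begin{equation}\label{eq:expand}
\E[\varphi e]\ge\big(\Gamma G'(w)+300pKA^{p-2}w+2A^{p-1}\sgn w\big)(w-\E_{\bar\pi}w')+A^{p-1}(w-\E_{\pi_f}w')+A^{p-1}(c+\bar c).
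\end{equation}
We treat the terms in turn. Define
\[
H=G'(w)(w-\E_{\bar\pi}w')-\E[G(w)-G(w')].
\]
Young's inequality under $P_b$ gives $|w|^{p-1}\E_{\bar\pi}|w'|\le\gamma\chi_q|w|^p/q+\E G(w')$. By \eqref{eq:cond}, therefore, $H\ge\varsigma\bg|w|^p/2$. Also $H=\E R-G'(w)(\E_{\bar\pi}-\E)(w'-w)$, so \eqref{eq:cs} and \eqref{eq:breg} give
\[
H\ge\E R-|w|^{p-1}\sqrt{K\bg v}\ge\tfrac12\E R-K\bg|w|^p.
\]
These two bounds imply $\E R\le6KH/\varsigma$. The choice of $\Gamma$ then yields
\begin{equation}\label{eq:one}
\Gamma H\ge(100pK)^p\bg|w|^p+\E R.
\end{equation}
For the quadratic term, \eqref{eq:cs} gives
\begin{equation}\label{eq:two}
w(w-\E_{\bar\pi}w')\ge\tfrac12\E[w^2-w'^2]+\tfrac12v-|w|\sqrt{K\bg v}\ge\tfrac12\E[w^2-w'^2]+\tfrac14v-K\bg w^2.
\end{equation}
For the linear terms, use $\sgn(w)w'\le|w'|$ and apply \eqref{eq:cs} to $|w'|-|w|$ and to $w'-w$:
\begin{equation}\label{eq:three}
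2\sgn(w)(w-\E_{\bar\pi}w')+(w-\E_{\pi_f}w')\ge\E\big[(2|w|+w)-(2|w'|+w')\big]-3\sqrt{K\bg v}.
\end{equation}
After multiplication by their coefficients in \eqref{eq:expand}, the two negative terms satisfy
\[
3A^{p-1}\sqrt{K\bg v}\le\frac{\bg A^p}{32p}+72pKA^{p-2}v,\qquad
300pK^2\bg A^{p-2}w^2\le\frac{\bg A^p}{32p}+(100pK)^p\bg|w|^p.
\]
The first is the inequality of arithmetic and geometric means. The second follows by considering whether $|w|\le A/(100pK)$. Substitute \eqref{eq:one}--\eqref{eq:three} into \eqref{eq:expand}. The multiples of $\bg|w|^p$ cancel, and $A^{p-2}v$ is left with coefficient $75pK-72pK\ge1$.
\end{proof}

\begin{lemma}\label{lem:super}
We have $\displaystyle\E\left[\frac{\exp(\eta L)}{1+\eta\varphi(e+\xi)}\right]\le1$.
\end{lemma}
\begin{proof}
Let $\mathcal N=\bg+\E(V^*(s')-V^*(s))^2$ and $\mathcal R=\mathcal E+A^p\mathcal N$. Rewards are nonnegative, so $V^*(s)\ge\E V^*(s')$. Hence
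\[
\E[\Psi(s)-\Psi(s')]=\mathcal N+2(1-V^*(s))\big(V^*(s)-\E V^*(s')\big)\ge\mathcal N.
\]
Since $\E[\varphi\xi]=0$, Lemma \ref{lem:drift} gives
\begin{equation}\label{eq:mean}
\E[\varphi(e+\xi)-L]\ge\frac{\mathcal E}2-\frac{\bg A^p}{16p}+\frac{A^p\mathcal N}{8p}\ge\frac{\mathcal R}{16p}.
\end{equation}
We now bound second moments by $\mathcal R$. As $|w|\le A\le1$ and $300pK+3\le\Gamma$, we have $|\varphi|\le2\Gamma A^{p-1}/\rho$. The stake vanishes except at the two actions in \eqref{eq:e}, so
\[
\E(\varphi e)^2\le4\Gamma^2\rho^{-2}A^{2p-2}\,\E\big(c+\bar c+|w'-w|\big)^2\le12\Gamma^2\rho^{-2}\mathcal E.
\]
Given the action, $-\xi$ is the centered version of $r+V^*(s')-V^*(s)$. Since $\E r^2\le\bg$, this gives $\E\xi^2\le2\mathcal N$. Using $A^{2p-2}\le A^p$, we obtain
\begin{equation}\label{eq:var1}
\E\big(\varphi(e+\xi)\big)^2\le24\Gamma^2\rho^{-2}\mathcal R.
\end{equation}
Next, $|\Phi_A(w)-\Phi_A(w')|\le\Gamma R+2\Gamma A^{p-2}|w'-w|$. By \eqref{eq:breg}, its second moment is at most $8\Gamma^2\mathcal E$. Also $\E(\Psi(s)-\Psi(s'))^2\le8\mathcal N$. Consequently
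\begin{equation}\label{eq:var2}
\E L^2\le3\Big(8\Gamma^2\mathcal E+\frac{\mathcal E}4+\frac{A^p\mathcal N}{8p^2}\Big)\le25\Gamma^2\mathcal R.
\end{equation}
Put $x=\eta\varphi(e+\xi)$ and $y=\eta L$. As $|e+\xi|\le4$ and $|L|\le2\Gamma$, both lie in $[-1/4,1/4]$. In this range,
\[
\frac{\exp(y)}{1+x}\le(1+y+y^2)(1-x+2x^2)\le1+y-x+3(x^2+y^2).
\]
By \eqref{eq:mean}--\eqref{eq:var2}, the expectation is at most $1-\eta\mathcal R/(16p)+147\eta^2\Gamma^2\rho^{-2}\mathcal R$. This is at most one by the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Let $\ell=\log(7N/\delta)$. Concatenate the trajectories, whose lengths are $\tau_1,\dots,\tau_n$. Consider the following inequalities.
\begin{enumerate}
\item For each pair $(f^\circ,g)$, $\ \sum\log(1+\eta\varphi_k\xi_k)\le\ell$.
\item For each pair $(f,f^\circ)$, $\ \sum\log(1+\eta\varphi_k(e_k+\xi_k))\ge\eta\sum L_k-\ell$.
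\item For each $f$, $\ \sum_{i=1}^n(A_i^{f,f^\circ})^p\ge\frac n2\E^{\pi_b}(A^{f,f^\circ})^p-\ell$.
\item $\zeta\sum_i\tau_i\le2\ell$.
\end{enumerate}
Each inequality of the first two kinds fails with probability at most $e^{-\ell}$, by the maximal inequality for nonnegative supermartingales. The first uses that $\xi_k$ is centered, and the second uses Lemma \ref{lem:super}. Each of the third kind fails with probability at most $e^{-\ell}$, because $\E e^{-Z}\le e^{-\E Z/2}$ for $Z\in[0,1]$. For the fourth, $\bg(\tau-1)$ is stochastically dominated by a standard exponential variable. Jensen's inequality gives $\E\exp(\zeta\sum_i\tau_i/2)\le\E e^{\bg\tau/2}\le4$, so the failure probability is at most $4e^{-\ell}$. Thus all hold with probability at least $1-(3N+4)e^{-\ell}\ge1-\delta$.

Since $|\Delta^{f^\circ}_k-\xi_k|\le2\zeta$, replacing $\xi_k$ by $\Delta_k^{f^\circ}$ changes each logarithm by at most $\zeta$. With Lemma \ref{lem:path}, it follows that
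\[
\max_gT(f^\circ,g)\le3\ell,\qquad T(f,f^\circ)\ge\frac\eta{4p}\Big(\frac n2\E^{\pi_b}(A^{f,f^\circ})^p-\ell\Big)-3\ell\quad\text{for all }f\in\F_0.
\]
The definition of $\widehat f$ gives $T(\widehat f,f^\circ)\le3\ell$. Rearranging proves the claim.
\end{proof}

\section{A Diffusion with a Hidden Drift}\label{app:hidden}
We prove Theorem \ref{thm:lower}(ii). The actions are $0,1$, logged independently with probabilities $1-\rho,\rho$. Recall that $u_0=-\rho B$ and $u_1=B_0$, and recall \eqref{eq:lambdas}. Constants $c,C>0$ may depend on $\alpha,\rho,B,\beta$. We first take $n$ large, and then let $h\to0$ with $n$ fixed.

Let $M=\log^2n$ and $Y=1/(32B)$. Fix a smooth $\psi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The state is $(y,v,z)$, the control is $u=u_a\psi(y/Y)$, and
\[
dy=(-My+u)\,dt+dW,\qquad dv=-Mv\,dt+M\,dW',\qquad dz=(v-B_0/2)\,dt,
\]
where $W,W'$ are independent. Initially $y_0\sim\mathcal G:=N(0,1/(2M))$ and $v_0\sim N(0,M/2)$ are independent, and $z_0=v_0/M$. Assumption \ref{a:control} holds. We regard the diffusion as running for all time, with termination independent of it. The variables $x=z+y$ and $D=v-My$ satisfy
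\begin{equation}\label{eq:xD}
dx=(D+u-B_0/2)\,dt+dW,\qquad dD=-M(D+u)\,dt+M(dW'-dW).
\end{equation}
We first establish coverage.
\begin{lemma}\label{lem:cover}
For large $n$, any $h$ and any $t$, the laws of the state at time $t$ under any two policies are within a factor of two of each other.
\end{lemma}
\begin{proof}
The process $(v,z)$ is unaffected by the policy and independent of $(y_0,W)$. Condition on its entire path, and let $m_t$ be the conditional law of $y_t$. It suffices to show that $|m_t-\mathcal G|\le\mathcal G/3$ as measures.

Let $k_t(y,y')$ be the transition density, with respect to $\mathcal G$, of the uncontrolled process $y$. It is symmetric. Define the kernel
\[
H_t(y,dy')=B\one\{|y|\le2Y\}\,|\partial_yk_t(y,y')|\,\mathcal G(dy').
\]
Its total mass is at most $B\sqrt{2M/(e^{2Mt}-1)}\le Bt^{-1/2}$. For a smooth compactly supported $F$, apply It\^o's formula to $s\mapsto\int k_{t-s}(y_s,y')F(y')\,\mathcal G(dy')$. Since $|u|\le B\one\{|y|\le2Y\}$, this gives
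\begin{equation}\label{eq:volterra}
|m_t-\mathcal G|\le\int_0^tm_sH_{t-s}\,ds.
\end{equation}
We claim that $\int_0^\infty\mathcal GH_t\,dt\le\mathcal G/4$. Fix $y'$ and put $\varrho=e^{-Mt}$. Under the law $k_t(y,y')\mathcal G(dy)$ we can write, with $\xi$ standard normal,
\[
y=\varrho y'+\sqrt{\frac{1-\varrho^2}{2M}}\,\xi,\qquad
\partial_y\log k_t(y,y')=2M\varrho y'-\frac{\sqrt{2M}\,\varrho^2}{\sqrt{1-\varrho^2}}\,\xi.
\]
On $\{|y|\le2Y\}$ we have $\varrho|y'|\le2Y+|\xi|/\sqrt{2M}$. As $|dt|=d\varrho/(M\varrho)$, the density of $\int_0^\infty\mathcal GH_t\,dt$ with respect to $\mathcal G$ at $y'$ is at most
\[
B\,\E\int_0^1\left(2|y'|\one\Big\{\varrho|y'|\le2Y+\frac{|\xi|}{\sqrt{2M}}\Big\}+\sqrt{\frac2M}\frac{\varrho|\xi|}{\sqrt{1-\varrho^2}}\right)d\varrho
\le B\Big(4Y+2\sqrt{2/M}\Big).
\]
This is at most $1/4$ for large $n$, which proves the claim.

Now iterate \eqref{eq:volterra}. After $j$ iterations the remainder has mass at most $(B\sqrt{\pi t})^j/(j/2)!$, which tends to zero. Hence $m_t\le\sum_{j\ge0}4^{-j}\mathcal G=\frac43\mathcal G$. One more use of \eqref{eq:volterra} gives $|m_t-\mathcal G|\le\mathcal G/3$.
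\end{proof}

Next we show that the drift is hidden. A superscript $\circ$ denotes the system with $u=0$.
\begin{lemma}\label{lem:hide}
The variable $D_t^\circ$ has law $N(0,M)$ and is independent of $(x_s^\circ)_{s\le t}$. The process $x^\circ$ is a Brownian motion with drift $-B_0/2$ and initial law $N(0,1/M)$.
\end{lemma}
\begin{proof}
The system is Gaussian, and $D^\circ$ is stationary with variance $M$. By \eqref{eq:xD},
\[
\frac d{dt}\Cov(x_t^\circ,D_t^\circ)=-M\Cov(x_t^\circ,D_t^\circ)+\operatorname{Var}(D_t^\circ)-M=-M\Cov(x_t^\circ,D_t^\circ).
\]
The initial covariance is $\Cov(v_0/M+y_0,v_0-My_0)=0$, so it vanishes at all times. For $s\le t$ we then have $\Cov(x_s^\circ,D_t^\circ)=e^{-M(t-s)}\Cov(x_s^\circ,D_s^\circ)=0$, which gives independence. It follows that $x_t^\circ+B_0t/2$ is a martingale in its own filtration. Its quadratic variation is $t$, so L\'evy's characterization applies.
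\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
\emph{The two instances.} Choose $\lambda>\lambda_1$ close enough to $\lambda_1$ that $\lambda/\lambda_b<\alpha$ and both
\[
\kappa_1=\lambda^2/2+\lambda B_0/2-\beta,\qquad\kappa_0=\lambda B-\kappa_1
\]
are positive. Fix a smooth positive $\phi$, bounded with bounded derivatives, such that $\phi(x)=e^{\lambda x}$ for $x\le0$. Define $L$ by $e^{-\lambda_bL}=1/(n\log n)$, and put
\[
\omega(x)=M^{-2}\phi(x-L),\qquad w=\omega(x)\psi(D/M).
\]
Let $\F=\{f_+,f_-\}$, where
\[
f_+(s,a)=\tfrac12+w-h\kappa_0w\one\{a=0\},\qquad f_-(s,a)=\tfrac12-h\kappa_1w\one\{a=1\}.
\]
Then $V_{f_+}=\frac12+w$ and $V_{f_-}=\frac12$. Both instances have the dynamics above. Their only reward is a Bernoulli payoff at termination, with mean
\[
\bar r_\pm(s,a)=\big(f_\pm(s,a)-\gamma P_aV_{f_\pm}(s)\big)/\bg
\]
at the last state and action. Let $\mathcal L_a$ be the generator under action $a$. From \eqref{eq:xD}, $\|\mathcal L_aw\|_\infty\le C/M$. Hence $|\bar r_\pm-\frac12|\le C/M$ for $h\le1$, and for large $n$ these are valid means. By construction $f_\pm$ solves the Bellman optimality equation of instance $\pm$. Thus Assumption \ref{a:real} holds, and Lemma \ref{lem:cover} gives $\mu^\pi\le2\mu^{\pi_b}$.

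Call a state good if $x<L$, $|y|<Y$ and $|D|<M$. At a good state the values of both candidates depend only on $x$. Because of the cutoffs, $\mathcal L_a^2w$ is bounded, so $P_aw=w+h\mathcal L_aw+O(h^2)$ uniformly, with a constant depending on $n$. At good states $\mathcal L_aw=\big(\lambda^2/2+\lambda(D+u_a-B_0/2)\big)w$. Substitution gives, for both actions,
\begin{equation}\label{eq:rdiff}
\bar r_+-\bar r_-=-(\lambda/\beta)\,D\,\omega(x)+O(h)\qquad\text{at good states}.
\end{equation}

\emph{Logged trajectories stay good.} Consider the linear system obtained by replacing $\psi(y/Y)$ with one, driven by the same noise and logged actions. It agrees with the true system until it first leaves the good set. In the linear system,
\[
y=y^\circ+\widetilde y,\qquad x=x^\circ+\widetilde y,\qquad D=D^\circ-M\widetilde y,\qquad
\widetilde y_t=\int_0^te^{-M(t-s)}u_{a_{\lfloor s/h\rfloor}}\,ds.
\]
We have $|\widetilde y|\le B/M$. The controls are independent and centered, so Doob's inequality and integration by parts show that $\widetilde y\to0$ in probability as $h\to0$, uniformly on bounded intervals. Also $h\tau$ converges in law to an exponential time of rate $\beta$.

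By Lemma \ref{lem:hide}, $e^{\lambda_bx_t^\circ-\beta t}$ is a martingale. So $x^\circ$ reaches $L$ before this exponential time with probability at most $2e^{-\lambda_bL}$. The processes $\sqrt{2M}y^\circ$ and $D^\circ/\sqrt M$ are stationary standard Ornstein--Uhlenbeck processes run at speed $M$. Their maxima on an interval of length $1/M$ have Gaussian tails. A union bound shows that $|y^\circ|$ reaches $Y$, or $|D^\circ|$ reaches $M$, before the exponential time with probability at most $CMe^{-cM}$. Let $\mathcal B$ be the event that the linear system leaves the good set by time $h\tau$. Since the complement of the good set is closed,
\begin{equation}\label{eq:bad}
\limsup_{h\to0}\mathbb P(\mathcal B)\le\frac2{n\log n}+CMe^{-cM}=o(1/n).
\end{equation}

\emph{The instances are hard to distinguish.} For one trajectory of the linear system, let $\mathcal O$ consist of $\tau$, the actions, and the values of $x$ at times $0,h,\dots,(\tau-1)h$. Attach a terminal bit with mean $\bar r_\pm$. Outside $\mathcal B$, the true data of a model-free algorithm can be coupled to equal a fixed function of $\mathcal O$ and this bit. The total variation distance between the two instances, for one trajectory, is therefore at most
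\[
2\mathbb P(\mathcal B)+\E\big|\E[\bar r_+-\bar r_-\mid\mathcal O]\big|,
\]
where the rewards are evaluated at the last state and action of the linear system. Since $\omega(x)$ is $\mathcal O$-measurable and at most $CM^{-2}$, \eqref{eq:rdiff} bounds the second term by
\[
C\,\E\big|\E[D\mid\mathcal O]\big|+O(h)+\E\big[(1+C|D|/M^2)\one_{\mathcal B}\big].
\]
The actions and $\tau$ are independent of the uncontrolled system. Lemma \ref{lem:hide} thus gives $\E[D\mid\mathcal O]=-M\widetilde y$, which tends to zero in $L^1$ as $h\to0$. Splitting on $|D|\le M$ bounds the last term by $C\mathbb P(\mathcal B)+Ce^{-cM}$. By \eqref{eq:bad}, for large $n$ and then small $h$, the distance is at most $1/(2n)$ per trajectory. It is at most $1/2$ for the whole sample.

\emph{No policy is good in both instances.} Action $0$ loses $h\kappa_0w$ in instance $+$, and action $1$ loses $h\kappa_1w$ in instance $-$. The dynamics are the same, so Lemma \ref{lem:cover} gives, for every $\pi$,
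\[
\Sub_+(\pi)+\Sub_-(\pi)\ge\frac h2\min\{\kappa_0,\kappa_1\}\sum_{k\ge0}\gamma^k\,\E^{\pi_b}w(X_{kh}).
\]
For $kh\in[1,2]$, the coupling above and Lemma \ref{lem:hide} show that $0\le x<L$ and $|D|<M$ with probability at least $c$. On this event $w\ge M^{-2}e^{-\lambda L}$. The right side is thus at least $cM^{-2}(n\log n)^{-\lambda/\lambda_b}$, which exceeds $4n^{-\alpha}$ for large $n$. Lemma \ref{lem:twopoint} concludes the proof.
\end{proof}

\section{Miscellaneous Proofs}\label{app:misc}
\begin{proof}[Proof of Proposition \ref{prop:girsanov}]
Fix $s$ and $a$. Since $\pi_b(a|s)\ge\rho$, the law $P_b$ is a mixture over $a'$ of the laws $\rho P_a+(1-\rho)P_{a'}$. By convexity it suffices to replace $P_b$ by one of these. By data processing we may then pass to the laws of the driving path $W+\int u\,dt$ on $[0,h]$. Girsanov's theorem says that the density of action $a$ with respect to action $a'$ is a stochastic exponential $Z_t$ whose integrand has norm at most $B$. We must bound $\E F(Z_h)$, where
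\[
F(z)=z^qm(z)^{1-q},\qquad m(z)=\rho z+1-\rho.
\]
Differentiation gives $z^2F''(z)=q(q-1)(1-\rho)^2g(z)$, with $g=F/m^2$. As $F'$ is bounded, It\^o's formula yields
\[
\E F(Z_t)\le1+\frac{q(q-1)B_0^2}2\int_0^t\E g(Z_s)\,ds.
\]
Since $(1-\rho)^2g\le F$, Gr\"onwall's inequality gives $\E F(Z_h)\le\exp(q(q-1)B^2h/2)$. For the other bound, note that $g(1)=1$ and
\[
g'(z)=m^{-2}\big(q(z/m)^{q-1}-(1+q)\rho(z/m)^q\big).
\]
As $m\ge1/2$ and $z/m\le1/\rho$, we have $|g'|\le12/\rho$. Pinsker's inequality gives $\E|Z_s-1|\le B\sqrt s$. Thus $\E g(Z_s)\le1+12B\sqrt h/\rho$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i) and (iii)]
For (i), use \eqref{eq:line} started at zero. Choose $0<\lambda<\lambda_b$ with $\lambda_1/\lambda<\min\{\alpha,1\}$. Under the logging policy,
\[
\gamma\,\E e^{\lambda(x_h-x_0)}=\exp\big(h(\lambda^2/2-\lambda B_0/2-\beta)+O(h^2)\big)\le1
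\]
for $h\le h_0$, where we take $h_0\le1/2$. Hence $e^{\lambda s_k}\one\{k<\tau\}$ is a supermartingale. With $L=\log(2n)/\lambda$, a logged trajectory visits $U=[L,\infty)$ with probability at most $1/(2n)$.

Let $\pi$ always take action $1$, so that $x_t\sim N(B_0t/2,t)$. Put $t_0=L/(\lambda_1+B_0/2)$. For $t\in[t_0,t_0+1]$, the Gaussian tail estimate gives
\[
e^{-\beta t}\,\mathbb P(x_t\ge L)\ge\exp\big(-(\beta+\lambda_1^2/2)t_0-O(\log L)\big)=\exp\big(-\lambda_1L-O(\log L)\big).
\]
Summing over the sampling times in this interval shows that $\mu^\pi(U)\ge n^{-\lambda_1/\lambda-o(1)}$, uniformly in $h\le h_0$. Lemma \ref{lem:unseen} gives (i).

For (iii), let $u=0$ and pay a terminal Bernoulli reward with mean $\frac12\pm\varepsilon(2a-1)$. Every policy has $\Sub_++\Sub_-=2\varepsilon$. The relative entropy between the two samples is $O(n\varepsilon^2)$. Take $\varepsilon$ to be a small multiple of $n^{-1/2}$, and apply Pinsker's inequality and Lemma \ref{lem:twopoint}.
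\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vol}]
Let $U=\{\|y\|^2\ge d,\ \|x\|^2\ge3\|y\|^2\}$. Fix $h$ and condition on $\tau$ and the actions. As $d\to\infty$, we have $\|y_{kh}\|^2/d\to kh$ and $\|x_{kh}\|^2/d\to h\sum_{j<k}a_j^2$ in probability. The probability that a logged trajectory visits $U$ therefore has upper limit at most
\[
\mathbb P\Big(\frac1k\sum_{j<k}a_j^2\ge3\text{ for some }k\ge1/h\Big).
\]
This tends to zero with $h$, since $\E a_j^2=5/2$. If $\pi$ always takes action $2$, then $\liminf_d\mu^\pi(U)\ge e^{-1-h}$. Choose $h$ small and then $d$ large, so that the visiting probability $\epsilon$ satisfies $\epsilon\le1/(2n)$ and $\mu^\pi(U)-\epsilon\ge1/3$. Now apply Lemma \ref{lem:unseen}.
\end{proof}

\section{Auxiliary Lemmata}
\begin{lemma}[Le Cam's two-point bound]\label{lem:twopoint}
Suppose two instances share $\F$ and $\pi_b$, and $\Sub_+(\pi)+\Sub_-(\pi)\ge\varepsilon$ for every policy. If the laws of an algorithm's observations are within $1/2$ in total variation, then its expected suboptimality is at least $\varepsilon/4$ in one of the instances.
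\end{lemma}
\begin{proof}
Couple the two runs so that their outputs agree with probability at least $1/2$. The two expected suboptimalities then sum to at least $\varepsilon/2$.
\end{proof}

\begin{lemma}\label{lem:unseen}
Fix the dynamics, $\pi_b$ and a policy $\pi$. Suppose a logged trajectory visits a set $U$ with probability at most $\epsilon\le1/(2n)$. Then there are two instances with a common realizable class of size at most two, on one of which any given algorithm has expected suboptimality at least $(\mu^\pi(U)-\epsilon)/8$.
\end{lemma}
\begin{proof}
Use the rewards $r_\pm=\bg(1\pm\one_U(s))/2$, and let $\F$ consist of the two optimal action-value functions. The samples coincide unless $U$ is visited, which has probability at most $1/2$. For any $\pi'$ we have $J_\pm(\pi')=(1\pm\mu^{\pi'}(U))/2$. Compare $\pi'$ with $\pi$ in the first instance and with $\pi_b$ in the second. This gives
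\[
\Sub_+(\pi')+\Sub_-(\pi')\ge\frac{\mu^\pi(U)-\mu^{\pi_b}(U)}2\ge\frac{\mu^\pi(U)-\epsilon}2,
\]
and Lemma \ref{lem:twopoint} applies.
\end{proof}

\end{document}
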